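# Approximately Partitionable Variational Inequalities: Sharp Orders of Stability for the Structure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dafermos and McKelvey proved that a partitionable function is a separable function plus an antisymmetric linear one. We prove a quantitative version for continuous functions on a product of $m$ compact convex bodies of total dimension $n$. If the defining identity holds within $\varepsilon$, then the function lies within $\Lambda\varepsilon$ of a partitionable function, in the uniform norm which controls the gap function. For a box, the best constant $\Lambda$ has order exactly $\log n$, and the same upper bound holds for every product of ellipsoids. The worst-case order is $m$ for products of simplices of unrestricted dimensions, and $\sqrt n$ for arbitrary bodies. The main step is that a bounded Borel quasi-bilinear function on $\ell_\infty^n\times\ell_\infty^n$ is within $O(\log n)$ of a bilinear one. The classical type 2 method gives $O(\log^2 n)$.

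**Key Words.** Variational inequalities, partitionable functions, stability, sensitivity analysis, quasi-linear maps, Whitney constants.

## 1. Introduction

Many traffic and market equilibrium models take the form of the variational inequality VI($F,K$): find $\bar x\in K$ such that
$$\langle F(\bar x),x-\bar x\rangle\ge0,\qquad\forall x\in K.$$
When $K$ is a Cartesian product, Dafermos and McKelvey (Ref. 1) call $F$ partitionable if $\langle F(x)-F(y),x-y\rangle$ is a sum of expressions of the same kind, one for each factor. Their structure theorem (Ref. 1, Theorem 2.1) says that this happens exactly when the factors interact through a constant antisymmetric matrix.

That theorem requires an exact identity. In this paper, we allow an error in the identity and ask how far $F$ can then be from the separable-plus-antisymmetric form. The error may be amplified, and we determine the order of the amplification for boxes and, in the worst case, for products of simplices and of general convex bodies.

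The closest earlier work belongs to the theory of quasi-linear maps. In a Euclidean space, logarithmic amplification goes back to Enflo, Lindenstrauss, and Pisier (Ref. 2) and to Kalton and Peck (Ref. 3). Brudnyi and Kalton (Ref. 4) studied the related problem of approximating a function with small third differences by a quadratic polynomial on a convex body, and obtained the order $\log n$ for ellipsoids. These methods rest on type 2 constants. For a box, that constant has order $\sqrt{\log n}$ and enters twice, which leaves a gap between $\log n$ and $\log^2n$. For approximately additive scalar functions of a single variable in a box, Kalton and Roberts (Ref. 5) proved a dimension-free bound; see Ho and Kania (Ref. 6) for recent work on its constant.

Our main contribution is to close the gap for boxes and, more generally, to obtain a single logarithm for any number of ellipsoidal factors. To our knowledge, this bound is new. It also gives $O(\log n)$ in the Brudnyi–Kalton problem for the cube. The proof adapts three known devices: the dyadic summation of Refs. 2–4, the truncation proof of Grothendieck's inequality (see Ref. 7), and the recombination of sparse sets in Ref. 5. We carry out the recombination on a tree, in two variables at once.

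Section 2 states the results and proves the upper bounds for simplices and general bodies, which follow from standard projection estimates. Section 3 contains the theorem on quasi-bilinear functions. Section 4 deduces the logarithmic bound, and Section 5 compares the solutions of the original and the partitionable problems. Section 6 gives three examples which establish the lower bounds.

Throughout, $C$ denotes an absolute constant whose value may change, and $O(\cdot)$ has an absolute implied constant.

## 2. Approximately Partitionable Functions

Let $K=\prod_{i=1}^mK_i\subset\mathbb R^n$, where each $K_i\subset\mathbb R^{n_i}$ is compact and convex with nonempty interior. For a vector function $G$, write
$$B_G(x,y)=\langle G(x)-G(y),x-y\rangle .$$

**Definition 2.1.** A continuous $F:K\to\mathbb R^n$ is $\varepsilon$-partitionable if there are continuous $f_i:K_i\to\mathbb R^{n_i}$, called its partitions, such that
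$$\Big|B_F(x,y)-\sum_{i=1}^mB_{f_i}(x_i,y_i)\Big|\le\varepsilon,\qquad\forall x,y\in K.$$
It is partitionable if this holds with $\varepsilon=0$.

**Definition 2.2.** Put
$$\|G\|_K=\sup\{|\langle G(x),v\rangle|:x\in K,\ v\in K-K\}.$$
The stability constant $\Lambda$ of $K_1,\dots,K_m$ is the least number such that
$$\inf\{\|F-P\|_K:P\text{ partitionable}\}\le\Lambda\varepsilon$$
for all $\varepsilon>0$ and all $\varepsilon$-partitionable $F$.

If $P$ is partitionable, then $F$ is clearly $2\|F-P\|_K$-partitionable. Thus, $\Lambda$ measures the loss in the converse implication.

Let $\lambda\ge1$ be such that $E_i\subseteq K_i-K_i\subseteq\lambda E_i$ for some centered ellipsoids $E_i$. One may take $\lambda=1$ if the $K_i$ are intervals or ellipsoids. By John's theorem, one may always take $\lambda^2=\max_in_i$.

**Theorem 2.1.** Let $F$ be $\varepsilon$-partitionable with partitions $f_i$, and let $f(x)=(f_1(x_1),\dots,f_m(x_m))$. Let $\kappa$ be any one of the following:

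(i) $\kappa=C\lambda^2\log(2n)$;

(ii) $\kappa=32m+2$, provided that every $K_i$ is a simplex;

(iii) $\kappa=16\sqrt{n+1}+18$.

Then there are an antisymmetric matrix $M$ and a vector $b$ such that the partitionable function $P(x)=f(x)+Mx+b$ satisfies
$$\|F-P\|_K\le\kappa\varepsilon .$$
In particular, $\Lambda\le\kappa$.

The vector $b$ and the diagonal blocks of $M$ can be absorbed into the $f_i$. Hence, the case $\varepsilon=0$ is the structure theorem of Ref. 1 for compact factors. The noncompact case follows by exhaustion, since $M$ and $b$ are then determined on any open set.

**Theorem 2.2.** The following lower bounds hold.

(i) For any $m\ge2$ factors, $\Lambda\ge\frac1{12}\log(m/8)$. If the factors are ellipsoids, then $\Lambda\ge\frac1{12}\log(n'/8)$, where $n'=n-\max_in_i$.

(ii) For every $m\ge16$, there are $m$ simplices with $\Lambda\ge m/600$.

(iii) For every $n\ge8$, there are two polytopes of total dimension $n$ with $\Lambda\ge\sqrt n/23$.

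Consequently, for factors of bounded dimension and arbitrary shape, $\Lambda$ has order exactly $\log m$ as $m\to\infty$. We do not claim that the dependence on $\lambda$ is optimal. Theorem 2.2 is proved in Section 6.

For the proof of Theorem 2.1, set $G=F-f$, so that $|B_G|\le\varepsilon$. Expanding $B_G(x,y')+B_G(x',y)-B_G(x,y)-B_G(x',y')$ gives
$$|\langle G(x)-G(x'),y-y'\rangle+\langle G(y)-G(y'),x-x'\rangle|\le4\varepsilon. \tag{1}$$

**Lemma 2.1.** Suppose that a matrix $A$ satisfies
$$|\langle G(x)-G(x')-A(x-x'),v\rangle|\le\eta,\qquad\forall x,x'\in K,\ v\in K-K.$$
Then $\|F-P\|_K\le2\eta+2\varepsilon$ for $M=(A-A^T)/2$ and a suitable $b$.

**Proof.** By (1), $|\langle Au,v\rangle+\langle Av,u\rangle|\le2\eta+4\varepsilon$ for $u,v\in K-K$. Therefore, $|\langle(A-M)u,v\rangle|\le\eta+2\varepsilon$. Fix $x'\in K$ and take $b=G(x')-Mx'$. □

**Proof of Theorem 2.1(ii) and (iii).** Let $\Pi$ be a linear projection of $C(K)$ onto the affine functions. Apply it to each coordinate of $G$, and let $A$ be the linear part of $\Pi G$. For $v\in K-K$, inequality (1) with $x'$ fixed shows that $\langle G(\cdot),v\rangle$ is within $4\varepsilon$ of an affine function. Hence,
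$$\|G-\Pi G\|_K\le4(1+\|\Pi\|)\varepsilon,$$
and Lemma 2.1 gives $\kappa=16\|\Pi\|+18$.

By the Kadec–Snobar theorem (see Ref. 7), every $k$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt k$. This proves (iii).

For simplices, let $x_i(a)$ be the barycentric coordinate of $x_i$ at the vertex $a$ of $K_i$. Fix $z\in K$ and use
$$\Pi w(x)=\sum_i\sum_ax_i(a)\,w(z_1,\dots,z_{i-1},a,z_{i+1},\dots,z_m)-(m-1)w(z).$$
This projection has norm at most $2m-1$, which proves (ii). □

## 3. Quasi-Bilinear Functions on Products of Euclidean Spaces

Let $X$ be a product of $m$ Euclidean spaces, of total dimension $n$, with norm $\|u\|=\max_i|u_i|$.

**Definition 3.1.** A Borel function $\varphi:X\times X\to\mathbb R$, bounded on bounded sets, is quasi-bilinear if $\varphi(su,tv)=st\,\varphi(u,v)$ for all real $s,t$, and
$$|\varphi(u+u',v)-\varphi(u,v)-\varphi(u',v)|\le(\|u\|+\|u'\|)\|v\|,$$
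$$|\varphi(u,v+v')-\varphi(u,v)-\varphi(u,v')|\le\|u\|(\|v\|+\|v'\|).$$

**Theorem 3.1.** For every quasi-bilinear $\varphi$, there is a bilinear $\beta$ such that
$$|\varphi(u,v)-\beta(u,v)|\le C\log(2n)\|u\|\|v\|,\qquad\forall u,v\in X.$$

The classical argument evaluates $\varphi$ on random sums and pays for the expected maximum over the blocks. We shall replace the expectation of $\varphi$ by a functional for which the maximum stands outside the expectation.

For a random vector $S$ in $X$, define the norms and the density
$$\|S\|_q=\max_i\big\||S_i|\big\|_{L_q},\qquad d(S)=\max_i\Pr(S_i\ne0).$$
Fix $p=36$. All random vectors below have finite $p$th moments. The letter $\xi$, with or without a subscript, denotes a uniform random sign independent of everything else.

**Definition 3.2.** A form is a real function $\Theta(S,T)$ of pairs of random vectors which depends only on the law of $(\xi S,\xi T)$ and satisfies $\Theta(sS,tT)=st\,\Theta(S,T)$ for real $s,t$. It is bounded if it is bounded on $\{\|S\|_p,\|T\|_p\le1\}$. It has defect at most $b$ in a norm $\|\cdot\|_*$ if
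$$|\Theta(S+S',T)-\Theta(S,T)-\Theta(S',T)|\le b(\|S\|_*+\|S'\|_*)\|T\|_*,$$
$$|\Theta(S,T+T')-\Theta(S,T)-\Theta(S,T')|\le b\|S\|_*(\|T\|_*+\|T'\|_*).$$

For example, $\Phi(S,T)=\mathbb E\varphi(S,T)$ is a bounded form with defect at most 1 in $\|\cdot\|_\infty$.

Suppose that $(S,T,S',T')$ has the same law as $(-S,-T,S',T')$. Homogeneity then forces $\Theta(S,T')=\Theta(S',T)=0$. Three applications of the defect inequalities give
$$|\Theta(S+S',T+T')-\Theta(S,T)-\Theta(S',T')|\le2b(\|S\|_*+\|S'\|_*)(\|T\|_*+\|T'\|_*). \tag{2}$$

Our first lemma improves the bound on a form when one argument has small density.

**Lemma 3.1.** Let $h\ge2$ be an integer and $0<\delta\le1/8$. Suppose that a form satisfies $|\Theta(S,T)|\le a\|S\|_\infty\|T\|_\infty$ for all bounded $S,T$. Suppose also that its defect inequalities hold in $\|\cdot\|_\infty$, with constant $b$, whenever $d(S),d(S')\le\delta$. Then, for bounded $W,Y$ with $d(W)\le\delta/(8h^4)$,
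$$|\Theta(W,Y)|\le C(a/h+bh^3)\|W\|_\infty\|Y\|_\infty .$$

**Proof.** We first prove the following claim. Let $k\ge2$ be an integer, $\|W\|_\infty,\|Y\|_\infty\le1$, and $d(W)\le\delta/k$. Then there are four pairs $(W_{st},Y_{st})$, $s,t\in\{1,2\}$, such that
$$\Big|\Theta(W,Y)-\frac1k\sum_{s,t}\Theta(W_{st},Y_{st})\Big|\le Cbk, \tag{3}$$
$$\|W_{st}\|_\infty\le1,\quad d(W_{st})\le k\,d(W),\quad\|Y_{st}\|_\infty\le k,\quad\|Y_{st}\|_2\le\sqrt k. \tag{4}$$
If, in addition, $d(Y)\le1/(8k)$, they can be chosen with $\|Y_{st}\|_\infty\le1$.

Let $\Gamma$ be the free product of four cyclic groups $H_{st}$ of order $k$. Call a left coset of $H_{st}$ a cell of type $(s,t)$. By uniqueness of reduced words, the incidence graph between elements and cells is a tree. Attach to the elements $\gamma\in\Gamma$ independent copies $(W^\gamma,Y^\gamma)$ of $(W,Y)$, together with independent uniform labels in $[0,1]$.

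Fix a block $i$, and call $\gamma$ active if $W_i^\gamma\ne0$. Join two active elements if they share a cell. Each element shares a cell with fewer than $4k$ others. The expected number of active self-avoiding paths of length $j$ from a given element is therefore at most $(4k\,d(W))^j\le2^{-j}$. Thus, almost surely, all clusters of active elements are finite.

Root each cluster at its element of largest label, and give the root color 1. For any other element of the cluster, the tree path to the root begins with a cell, say of type $(s,t)$. Give that element color $3-s$.

A cell of type $(s,t)$ now contains at most one active element of color $s$. Indeed, its active elements lie in a single cluster. All but one of them begin their path to the root with this cell, and so have color $3-s$.

Carry out this coloring for every block. Let $W_{(s)}^\gamma$ retain those blocks of $W^\gamma$ for which $\gamma$ has color $s$, with the other blocks set to zero. Then $W^\gamma=W^\gamma_{(1)}+W^\gamma_{(2)}$. If $d(Y)\le1/(8k)$, split $Y^\gamma=Y^\gamma_{(1)}+Y^\gamma_{(2)}$ in the same way, using the second index of the type. Otherwise, put $Y_{(1)}^\gamma=Y^\gamma$ and $Y^\gamma_{(2)}=0$. Define
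$$W_{st}=\sum_{\gamma\in H_{st}}\xi_\gamma W^\gamma_{(s)},\qquad Y_{st}=\sum_{\gamma\in H_{st}}\xi_\gamma Y^\gamma_{(t)}.$$
The coloring property and the independence of the signs give (4), as well as the additional assertion on $Y_{st}$.

The construction commutes with left translations, so the law of $(W^\gamma_{(s)},Y^\gamma_{(t)})$ does not depend on $\gamma$. Every partial sum of $W_{st}$ has sup norm at most 1 and density at most $\delta$. Adding the terms one at a time by (2), we obtain
$$|\Theta(W_{st},Y_{st})-k\,\Theta(W^e_{(s)},Y^e_{(t)})|\le4bk^2,$$
where $e$ is the identity of $\Gamma$. Since $\Theta(W,Y)=\sum_{s,t}\Theta(W^e_{(s)},Y^e_{(t)})+O(b)$, inequality (3) follows. This proves the claim.

To prove the lemma, normalize $W,Y$ and apply the claim with $k=8h^3$. Then $d(W_{st})\le\delta/h$. Write $Y_{st}/k=Y'+Y''$, where $Y'$ retains the blocks of length at most $1/h$. We have $\|Y''\|_\infty\le1$ and, by Chebyshev's inequality,
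$$d(Y'')\le h^2/k=1/(8h).$$
Clearly, $|\Theta(W_{st},Y')|\le a/h$. Applying the claim to $(W_{st},Y'')$, with $h$ in place of $k$, gives
$$|\Theta(W_{st},Y'')|\le4a/h+Cbh.$$
Splitting $Y_{st}/k$ costs at most $2b$. Substitution into (3) completes the proof. □

We next introduce averaging and truncation. Let $r\ge2$ be a power of 2, and put
$$N=r^{48},\qquad[S]=\|S\|_2+r^{-12}\|S\|_p.$$
For independent copies $(S^j,T^j)$ of $(S,T)$, let $S^{(k)}=k^{-1/2}\sum_{j\le k}\xi_jS^j$, and define $T^{(k)}$ with the same signs.

Rosenthal's inequality for independent centered vectors in a Euclidean space (see Ref. 8) states that
$$\mathbb E\Big|\sum Z_j\Big|^p\le C_p\Big[\Big(\sum\mathbb E|Z_j|^2\Big)^{p/2}+\sum\mathbb E|Z_j|^p\Big].$$
Applied in each block, it gives
$$\|S^{(k)}\|_p\le C\|S\|_p\quad(k\ge1),\qquad\|S^{(N)}\|_p\le C[S]. \tag{5}$$

For a form $\Psi$, define the form $\bar\Psi(S,T)=\Psi(S^{(N)},T^{(N)})$. If $\Psi$ has defect at most $q$ in $\|\cdot\|_p$, then
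$$\bar\Psi\text{ has defect at most }Cq\text{ in }[\,\cdot\,], \tag{6}$$
$$|\bar\Psi(S,T)-\Psi(S,T)|\le Cq\log r\,\|S\|_p\|T\|_p. \tag{7}$$
Here, (6) follows from (5) and the linearity of averaging. For (7), inequalities (2) and (5) show that doubling $k$ changes $\Psi(S^{(k)},T^{(k)})$ by at most $Cq\|S\|_p\|T\|_p$, and there are $\log_2N$ doublings.

Let $\tau S$ retain the blocks with $|S_i|\le r\|S\|_p$, and let $\rho S=S-\tau S$. Both operations commute with real scalars and with random signs. Markov's inequality and the bound $\|\rho S\|_2\le r^{1-p/2}\|S\|_p$ give
$$\|\tau S\|_\infty\le r\|S\|_p,\quad[\tau S]\le2\|S\|_p,\quad d(\rho S)\le r^{-36},\quad[\rho S]\le2r^{-12}\|S\|_p. \tag{8}$$

**Lemma 3.2.** There is a bounded form $\Psi$, with defect at most $C$ in $\|\cdot\|_p$, such that
$$|\Psi(S,T)-\Phi(S,T)|\le C\|S\|_\infty\|T\|_\infty$$
for all bounded $S,T$.

**Proof.** Call a bounded form $q$-admissible if it has both properties with $q$ in place of $C$. The form $\Phi$, being bounded, is $q$-admissible for some finite $q$. We show how to improve any $q$-admissible $\Psi$.

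Put $\Theta=\bar\Psi-\Phi$, $h=r^3$, and $\delta=24r^{-24}$. If $d(S)\le\delta$, then $[S]\le Cr^{-12}\|S\|_\infty$. By (6) and (7), Lemma 3.1 applies to $\Theta$ with
$$a=Cq\log r,\qquad b=1+Cqr^{-12}.$$
Since $\delta/(8h^4)=3r^{-36}$, we obtain
$$|\Theta(W,Y)|\le C(r^9+qr^{-3}\log r)\|W\|_\infty\|Y\|_\infty \tag{9}$$
whenever $d(W)\le3r^{-36}$. Interchanging the variables shows that (9) also holds whenever $d(Y)\le3r^{-36}$.

Define the bounded form
$$\Psi'(S,T)=\Phi(\tau S,\tau T)+\bar\Psi(\rho S,\tau T)+\bar\Psi(\tau S,\rho T)+\bar\Psi(\rho S,\rho T). \tag{10}$$
If $\|S\|_\infty,\|T\|_\infty\le1$, expanding $\Phi(S,T)$ gives
$$\Psi'(S,T)-\Phi(S,T)=\Theta(\rho S,\tau T)+\Theta(\tau S,\rho T)+\Theta(\rho S,\rho T)+O(1).$$
By (8) and (9), this is $O(r^9+qr^{-3}\log r)$.

To estimate the defect, normalize $\|S\|_p+\|S'\|_p=\|T\|_p=1$, and put
$$W=\tau(S+S')-\tau S-\tau S'=\rho S+\rho S'-\rho(S+S').$$
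The first expression gives $\|W\|_\infty\le2r$. The second gives $d(W)\le3r^{-36}$ and $[W]\le4r^{-12}$. By (6) and (8), the four terms of (10) contribute to $\Psi'(S+S',T)-\Psi'(S,T)-\Psi'(S',T)$, in order, the amounts
$$\Phi(W,\tau T)+O(r^2),\qquad-\bar\Psi(W,\tau T)+O(qr^{-12}),$$
$$\bar\Psi(W,\rho T)+O(qr^{-12}),\qquad-\bar\Psi(W,\rho T)+O(qr^{-12}).$$
Their sum is $-\Theta(W,\tau T)+O(r^2+qr^{-12})$. By (9), this is $O(r^{11}+qr^{-1}\log r)$. The second variable is treated symmetrically.

Thus, $\Psi'$ is $C(r^{11}+qr^{-1}\log r)$-admissible. Choose an absolute $r$ with $Cr^{-1}\log r\le1/2$. The construction then replaces $q$ by $C+q/2$, and finitely many repetitions prove the lemma. □

We also need to compare $\Psi$ with $\varphi$ on one unbounded pair.

**Lemma 3.3.** Let $\Psi$ be as in Lemma 3.2. If $g$ is a standard Gaussian variable and $\|u\|,\|v\|\le1$, then $|\Psi(gu,gv)-\varphi(u,v)|\le C$.

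**Proof.** For scalar random variables, put
$$\theta(\zeta,\eta)=\Psi(\zeta u,\eta v)-\varphi(u,v)\,\mathbb E\zeta\eta .$$
This is a bounded form on the space $\mathbb R$. It has defect at most $C$ in $L_p$, and $|\theta(\zeta,\eta)|\le C\|\zeta\|_\infty\|\eta\|_\infty$. Let $a<\infty$ be the supremum of $|\theta|$ over $\|\zeta\|_p,\|\eta\|_p\le1$.

Split both arguments by $\tau$ and $\rho$, at a cost $O(1)$. The term $\theta(\tau\zeta,\tau\eta)$ is $O(r^2)$. By (7), each of the other three terms is within $C\log r$ of the corresponding value of $\bar\theta$. By (5) and (8), that value is $O(ar^{-12})$. Hence, $a\le Cr^2+Car^{-12}$. A sufficiently large absolute $r$ gives $a\le C$. Now take $\zeta=\eta=g$. □

**Proof of Theorem 3.1.** Let $L=n^2+1$. Suppose that
$$\|u_l\|,\|v_l\|\le1,\qquad\sum_{l=1}^L|c_l|\le1,\qquad\sum_{l=1}^Lc_l\,u_l\otimes v_l=0.$$
We claim that
$$\Big|\sum_lc_l\varphi(u_l,v_l)\Big|\le C\log(2n). \tag{11}$$
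After absorbing signs into the $u_l$, we may assume that $c_l\ge0$. With independent standard Gaussians $g_l$, define for $I\subseteq\{1,\dots,L\}$
$$S_I=\sum_{l\in I}\sqrt{c_l}\,g_lu_l,\qquad T_I=\sum_{l\in I}\sqrt{c_l}\,g_lv_l,\qquad c_I=\sum_{l\in I}c_l.$$
Rosenthal's inequality gives $\|S_I\|_p,\|T_I\|_p\le C\sqrt{c_I}$. For disjoint $I,J$, inequality (2) therefore yields
$$|\Psi(S_{I\cup J},T_{I\cup J})-\Psi(S_I,T_I)-\Psi(S_J,T_J)|\le Cc_{I\cup J}.$$

Merge the indices along a binary tree of depth $\lceil\log_2L\rceil$. Each level contributes an error of at most $C$. By Lemma 3.3, the values at the leaves sum to $\sum_lc_l\varphi(u_l,v_l)+O(1)$. At the root, the two vectors are jointly Gaussian with zero cross-covariance. They are thus independent and symmetric, so $\Psi$ vanishes there. This proves (11).

By the duality of $\ell_1^L$ and $\ell_\infty^L$, inequality (11) says that any $L$ of the closed convex sets
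$$\{\beta:|\varphi(u,v)-\beta(u,v)|\le C\log(2n)\},\qquad\|u\|,\|v\|\le1,$$
have a common point. They lie in the $n^2$-dimensional space of bilinear forms. The finitely many sets given by pairs of basis vectors have compact intersection. By Helly's theorem and compactness, all the sets have a common point. Homogeneity completes the proof. □

We record the consequence for the approximation problem of Ref. 4; the reduction by polarization and homogenization is of the kind used there. Write $\Delta_hw(x)=w(x+h)-w(x)$.

**Corollary 3.1.** Let $w$ be continuous on $U=[-1,1]^n$, with $|\Delta_h^3w(x)|\le1$ whenever $x,x+3h\in U$. Then $w$ is uniformly within $C\log(2n)$ of a polynomial of degree at most two.

**Proof.** Let $V=U/3$. Suppose that $g$ is continuous on $V$ and that $|g(u+u')-g(u)-g(u')|\le\delta$ whenever all three points lie in $V$. On $[0,1]$, the function $e(t)=g(tu)-tg(u)$ satisfies
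$$|e(2t)-2e(t)|\le\delta\quad(t\le1/2),\qquad|e(t)+e(1-t)|\le\delta.$$
Hence, $\max|e|\le3\delta$. Also, $|g(u)+g(-u)|\le2\delta$. Take the odd part of $g$ on $\partial V$ and extend it homogeneously. The result is within $C\delta$ of $g$ on $V$, and by scaling its additivity error is at most $C\delta(\|u\|+\|u'\|)$.

Put $\psi(u,v)=\Delta_u\Delta_vw(0)$. We use the standard identity
$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}w(0)=\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}\Delta^3_{-\sum_{i\in I}h_i/i}\,w\Big(\sum_{i\in I}h_i\Big),$$
in which all points lie in $U$ when the $h_i$ lie in $V$. It shows that $\psi$ is additive within 7 in each variable on $V$. Homogenize both variables and apply Theorem 3.1. This gives a bilinear $\beta$ within $C\log(2n)$ of $\psi$ on $V\times V$, and $\beta$ may be taken symmetric.

The function $w(u)-w(0)-\beta(u,u)/2$ is then additive within $C\log(2n)$ on $V$. The Kalton–Roberts theorem (Ref. 5) states that a homogeneous real function on $\ell_\infty^n$ with additivity error at most $\|u\|+\|u'\|$ is within $C\|u\|$ of a linear function. Applying it after homogenization, we obtain a quadratic polynomial $Q$ with $|w-Q|\le C\log(2n)$ on $V$.

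Finally, by Whitney's theorem (Ref. 9), a continuous function on an interval with third differences bounded by 1 is within $C$ of a quadratic. Apply this to $w-Q$ on each chord of $U$ through 0. The resulting quadratic is $O(\log(2n))$ on the middle third of the chord, and hence on the whole chord. □

## 4. Logarithmic Stability of Partitionable Functions

We return to the function $G=F-f$ of Section 2.

**Proof of Theorem 2.1(i).** By part (iii), we may assume that $\varepsilon>0$. Give $\mathbb R^n$ the norm whose unit ball is $\prod_iE_i$. This is a norm of the kind considered in Section 3.

For $\|u\|=1$, let $x(u)$ be the lexicographically least point of the nonempty compact set $K\cap(K+u)$. This is a Borel selection. Define
$$\Omega_0(u)=G(x(u))-G(x(u)-u),$$
$$\Omega(u)=\tfrac12\|u\|\big[\Omega_0(u/\|u\|)-\Omega_0(-u/\|u\|)\big],\qquad\Omega(0)=0.$$
The map $\Omega$ is homogeneous, Borel, and bounded on bounded sets. From (1),
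$$|\langle G(x)-G(x'),v\rangle+\langle\Omega(v),x-x'\rangle|\le4\varepsilon\|v\|. \tag{12}$$
Applying (12) to the pairs $x,x'$ selected for $\pm u/\|u\|$, we find
$$|\langle\Omega(u),v\rangle+\langle\Omega(v),u\rangle|\le4\varepsilon\|u\|\|v\|.$$
The second term is linear in $u$, so $\varphi(u,v)=\langle\Omega(u),v\rangle/(8\varepsilon)$ is quasi-bilinear. Theorem 3.1 provides a matrix $A$ with
$$|\langle\Omega(v)-Av,u\rangle|\le C\varepsilon\log(2n)\|u\|\|v\|.$$
Vectors in $K-K$ have norm at most $\lambda$. In view of (12), the matrix $-A^T$ satisfies the hypothesis of Lemma 2.1 with $\eta=C\lambda^2\varepsilon\log(2n)$. □

## 5. Sensitivity Analysis

Theorem 2.1 allows an approximately partitionable problem to be replaced by a partitionable one. The accuracy can be measured by the gap function
$$\operatorname{gap}_F(x)=\max_{y\in K}\langle F(x),x-y\rangle,$$
which is nonnegative on $K$ and vanishes exactly at the solutions of VI($F,K$).

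**Corollary 5.1.** Let $F,P,\kappa$ be as in Theorem 2.1. Then $|\operatorname{gap}_F-\operatorname{gap}_P|\le\kappa\varepsilon$ on $K$. If $x^*$ solves VI($F,K$) and $x$ solves VI($P,K$), then
$$\sum_iB_{f_i}(x_i^*,x_i)\le\kappa\varepsilon .$$
In particular, if each $f_i$ is strongly monotone with modulus $\alpha_i$, then $\sum_i\alpha_i|x_i^*-x_i|^2\le\kappa\varepsilon$.

**Proof.** The first assertion follows from Definition 2.2. The antisymmetry of $M$ and the two variational inequalities give
$$\sum_iB_{f_i}(x_i^*,x_i)=B_P(x^*,x)\le\langle P(x^*)-F(x^*),x^*-x\rangle\le\kappa\varepsilon.\qquad\square$$

## 6. Examples Attaining the Orders of Growth

We now prove Theorem 2.2. Divide the factors into two groups, so that $K=K'\times K''$. A function on $K'\times K''$ is called biaffine if it is affine in each of its two arguments.

**Lemma 6.1.** Let $\Omega:L\to\mathbb R^k$ be continuous on a convex set $L\subset\mathbb R^k$, with
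$$|\langle\Omega(u),v\rangle-\langle u,\Omega(v)\rangle|\le\gamma,\qquad\forall u,v\in L, \tag{13}$$
where $\gamma>0$. Let $\alpha':K'\to L$ and $\alpha'':K''\to L$ be affine, with $0\in\alpha'(K')$. Let $\mu_+,\mu_-$ be probability measures on $K$ which agree on all biaffine functions, and put
$$s=\int\langle\alpha'(x),\Omega(\alpha''(y))\rangle\,d(\mu_+-\mu_-).$$
Then $\Lambda\ge s/(8\gamma)$.

**Proof.** Let $A',A''$ be the linear parts of $\alpha',\alpha''$, and define
$$F(x,y)=\big(A'^T\Omega(\alpha''(y)),\,-A''^T\Omega(\alpha'(x))\big).$$
Then $B_F$ is a signed sum of four expressions of the form in (13). Hence, $F$ is $4\gamma$-partitionable, with zero partitions.

By the structure theorem, the $K'$ component of any partitionable $P$ has the form $R(x)+M'y$ for a function $R$ and a matrix $M'$. Choose $x_0$ with $\alpha'(x_0)=0$. Testing $F-P$ at $(x_0,y)$ in the direction $(x-x_0,0)$ gives
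$$|\langle\alpha'(x),\Omega(\alpha''(y))\rangle-\langle R(x_0)+M'y,x-x_0\rangle|\le\|F-P\|_K.$$
The second term is biaffine, so integration gives $s\le2\|F-P\|_K$. □

Two of the examples use the following standard bases. If $k$ is a power of 4, there are orthonormal bases $(h_l)$ and $(b_l)$ of $\mathbb R^k$ such that all their entries, and all the products $\langle h_j,b_l\rangle$, equal $\pm k^{-1/2}$. For $k=4$, take the normalized Sylvester–Hadamard basis and $b_l=\frac12(1,1,1,1)-e_l$. Tensor powers give the general case.

Let $\nu_+$ be uniform on the pairs $\pm(b_l,b_l)$, and let $\nu_-$ be uniform on the pairs $\pm(h_l,h_l)$. Both have mean zero and cross-covariance $I/k$, so they agree on biaffine functions.

**Example 6.1. Logarithmic Growth.** We use the Kalton–Peck map (Ref. 3) in a Hadamard basis. Transporting this map by a Fourier transform is a known way to obtain nontrivial quasi-linear maps from $L_\infty$ to $L_1$; see Cabello Sánchez and Salguero-Alarcón (Ref. 10).

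Let $L$ be the Euclidean unit ball, and put
$$\Omega(u)=\sum_l\omega(\langle u,h_l\rangle)h_l,\qquad\omega(t)=t\log(1/|t|),\quad\omega(0)=0.$$
Since $|\omega(a)b-a\omega(b)|\le\max(a^2,b^2)/e$, inequality (13) holds with $\gamma=2/e$. Moreover,
$$\langle b_l,\Omega(b_l)\rangle=\tfrac12\log k,\qquad\Omega(h_l)=0.$$
Suppose that $\alpha'$ and $\alpha''$ have affine right inverses on the cube $k^{-1/2}[-1,1]^k$. These inverses carry $\nu_\pm$ to measures on $K$, and Lemma 6.1 gives
$$\Lambda\ge(e/32)\log k\ge\tfrac1{12}\log k.$$

For arbitrary factors, let $k$ be the largest power of 4 not exceeding $m/2$, so that $k>m/8$. Place at least $k$ factors in each group. For $k$ factors of the first group, choose affine maps $\ell_i$ of $K_i$ onto $[-1,1]$, and let $\alpha'(x)=k^{-1/2}(\ell_i(x_i))_i$. Segments joining a minimizer to a maximizer of each $\ell_i$ supply the right inverse. Define $\alpha''$ in the same way.

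For ellipsoids, use affine coordinates in which each factor is a unit ball. Assign the factors one at a time to the group of smaller dimension. The two dimensions then differ by at most $\max_in_i$, so both are at least $n'/2$. Choose a power of 4, $k>n'/8$, not exceeding either dimension. In each group, select $k_i\le n_i$ coordinates from the $i$th factor, with $\sum k_i=k$, and multiply them by $\sqrt{k_i/k}$. This map takes values in $L$, and undoing the scaling is a right inverse on the cube. Theorem 2.2(i) follows.

**Example 6.2. Products of Simplices.** Let $t=\lfloor m/2\rfloor\ge8$. Let $\mathcal G$ be the set of all graphs on $\{1,\dots,t\}$. For $H\in\mathcal G$, let $H-i$ be obtained by deleting vertex $i$, and let $\chi(H)=(-1)^{|E(H)|}$.

For $i\le t$, let $K_i$ be a simplex with one vertex for each graph on $\{1,\dots,t\}\setminus\{i\}$, and one extra vertex $*$. Let $K'=\prod_{i\le t}K_i$. Let $K''$ be a copy of $K'$, with one unused simplex added if $m$ is odd. On both groups, use the map $\alpha$ below, and let $L$ be its range:
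$$\alpha(x)_H=\frac1t\sum_{i=1}^tx_i(H-i),\qquad\Omega(u)_H=\chi(H)(u_H-\theta)_+,\qquad\theta=4/t.$$
Note that $\alpha(*,\dots,*)=0$. We claim that
$$\sum_H(u_H-\theta)_+\le4,\qquad\forall u\in L. \tag{14}$$

By convexity, it suffices to take $u=\alpha(a)$ for a vertex $a=(a_i)$ of $K'$. Let $\mathcal U=\{H:u_H>\theta\}$. Form a bipartite graph on $\{1,\dots,t\}\cup\mathcal U$ by joining $i$ to $H$ when $a_i=H-i$. The degree of $H$ is $tu_H$.

This graph has no 3-connected subgraph. Such a subgraph would contain distinct $H,H'\in\mathcal U$, which differ at some pair $\{i,j\}$. It would also contain a path from $H$ to $H'$ avoiding $i$ and $j$. Successive members of $\mathcal U$ on this path coincide after deletion of a vertex other than $i,j$, so they agree at $\{i,j\}$. This is a contradiction.

By Mader's theorem (Ref. 11, Theorem 1.4.3), a graph of average degree at least 8 has a 3-connected subgraph. Therefore,
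$$\sum_{H\in\mathcal U}tu_H<4(t+|\mathcal U|),$$
which proves (14).

Since $u_H=(u_H-\theta)_++\min(u_H,\theta)$, the difference in (13) equals
$$\sum_H\chi(H)\big[(u_H-\theta)_+\min(v_H,\theta)-\min(u_H,\theta)(v_H-\theta)_+\big].$$
By (14), we may take $\gamma=8\theta=32/t$.

Let $x^H=(H-i)_{i\le t}$. Let $\mu_\pm$ be uniform on the pairs $(x^H,x^H)$ with $\chi(H)=\pm1$, any unused factor being held fixed. A biaffine function evaluated at $(x^H,x^H)$ is a sum of functions of $(H-i,H-j)$. Each of these is unchanged by switching a suitable edge, while the switch reverses $\chi$. Thus, $\mu_+$ and $\mu_-$ agree on biaffine functions.

Finally, $\alpha(x^H)_H=1$, while $\alpha(x^H)_{H'}\le2/t<\theta$ for $H'\ne H$. Hence, $s=2(1-\theta)\ge1$. Lemma 6.1 gives $\Lambda\ge t/256\ge m/600$, which is Theorem 2.2(ii).

**Example 6.3. Two Polytopes.** Let $k$ be the largest power of 4 not exceeding $n/2$, and put
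$$L=\operatorname{conv}\{\pm h_l,\pm b_l\},\qquad K_1=L,\qquad K_2=L\times[0,1]^{n-2k}.$$
Set $\Omega(\pm b_l)=\pm b_l$ and $\Omega(\pm h_l)=0$. Extend $\Omega$ affinely over the simplices of a triangulation of $L$ without new vertices.

For pairs of vertices, the difference in (13) is $0$ or $\pm k^{-1/2}$. For any other pair, it is a convex combination of these values. Thus, we may take $\gamma=k^{-1/2}$. The coordinate projections onto $L$ and the measures $\nu_\pm$ give $s=1$. Therefore,
$$\Lambda\ge\sqrt k/8\ge\sqrt n/23,$$
and the proof of Theorem 2.2 is complete.
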